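# A short proof of the likelihood ratio and Rényi divergence formulas for Poisson point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the two main theorems of Leskelä (2024) on Poisson point patterns with sigma-finite intensity measures on an arbitrary measurable space. The first is an explicit likelihood ratio, valid when one intensity measure is absolutely continuous with respect to the other and their Hellinger distance is finite. The second identifies each Rényi divergence of positive order with the Tsallis divergence of the intensity measures, and also covers order zero when the Hellinger distance is finite. Both are derived from one observation: expectation commutes with a convergent infinite product of independent positive factors, by Fatou's lemma applied once to the partial products and once to the tails. No uniform integrability estimate, Kakutani theorem, or tensorisation theorem is used.

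**Keywords:** Poisson random measure, likelihood ratio, Rényi divergence, Tsallis divergence, Hellinger distance, infinite product, Fatou's lemma

## 1 Introduction

A Poisson point pattern (PP) models points scattered independently over a measurable space $S$. Its law $P_\lambda$ is determined by an intensity measure $\lambda$. Testing one intensity measure $\lambda$ against another one $\mu$ leads to two basic objects: the likelihood ratio $dP_\lambda/dP_\mu$, and the information divergences between the two laws.

When the measures are finite and $\lambda$ has a density $\phi$ with respect to $\mu$, the likelihood ratio is the classical product

$$
\frac{dP_\lambda}{dP_\mu}(\eta)=e^{\mu(S)-\lambda(S)}\prod_{x\in\eta}\phi(x). \tag{1.1}
$$

For infinite measures neither factor need make sense. One can cut $S$ into countably many pieces of finite measure and multiply the expressions (1.1) over the pieces. The difficulty is to pass expectations through this infinite product, and in particular to show that the product has mean one.

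This problem has been studied by Skorohod [Sko57], Brown [Bro71], Liese [Lie75], and Takahashi [Tak90]; see [Sat99, Section 33] for Lévy processes. Last [Las14, Proposition 2.1], following Brown, treats general spaces under the condition $\phi-1\in L^2(\mu)$, which bounds the second moments of the partial products. Danilenko, Kosloff, and Roy [DKR22, Theorems 3.3–3.4] treat nonatomic standard spaces under the sharp condition $\sqrt\phi-1\in L^2(\mu)$, using coherent vectors in Fock space. Leskelä [Les24, Theorems 4.4 and 5.1] gives the likelihood ratio and the Rényi divergences on arbitrary measurable spaces, by two separate arguments. The first is a truncation followed by an exchange of limit and integral. The second is a computation for finite intensities followed by the countable additivity of Rényi divergences [vEH14, Theorem 28].

### 1.1 Main contributions

This article proves both theorems of [Les24] in their full generality, for sigma-finite intensity measures and without topological assumptions (Theorems 3.1 and 4.1). The theorems are not new. The contribution is a simpler proof, common to both.

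The shortest route through the literature known to us uses two limit theorems. Kakutani's theorem [Kak48] supplies convergence of the partial products in $L^1$, through an $L^2$ analysis of their square roots. A tensorisation theorem then supplies the divergences. Here both are replaced by Lemma 5.1, whose proof consists of two applications of Fatou's lemma. The lemma has no moment hypothesis and allows infinite expectations. Its convergence hypothesis costs nothing extra, because that convergence must be checked anyway for the likelihood ratio formula to be meaningful. The same lemma identifies the density and evaluates the divergences of all orders $\alpha\ne1$ in a single calculation, whenever the laws are not singular.

The decomposition into independent pieces and the use of Laplace functionals are standard. The splitting of $S$ at $|\log\phi|=1$ is taken from [Les24], and also appears in [DKR22]. For factors of mean one, the conclusion of Lemma 5.1 is part of Kakutani's theorem on product martingales [Wil91, Section 14.12]. The general form may well be folklore, and no priority is claimed for it.

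### 1.2 Outline

Section 2 fixes notation and lists the textbook facts that are used. Sections 3 and 4 state the results on likelihood ratios and on divergences. Section 5 proves them, and Section 6 concludes. Appendix A records an elementary property of the Tsallis integrand.

## 2 Preliminaries

### 2.1 Measures and point patterns

Throughout, $S$ is a measurable space, all sets and functions are measurable, and $\lambda,\mu,\nu$ are sigma-finite measures on $S$. We write $\mathbb R_+=[0,\infty)$, and denote the restriction of a measure to a set $B$ by $\mu_B=\mu(\cdot\cap B)$.

The space $N(S)$ of *point patterns* consists of the countable sums of finite integer-valued measures on $S$. It carries the sigma-algebra generated by the maps $\eta\mapsto\eta(B)$. For $h\colon S\to\mathbb R_+$ and $\eta(B)<\infty$, let

$$
\Pi_B h=\exp\Big(\int_B\log h\,d\eta\Big),
$$

where $\log0=-\infty$ and $e^{-\infty}=0$. This is the finite product of the values of $h$ at the points of $\eta$ in $B$, counted with multiplicity.

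### 2.2 Poisson PPs

Under the *Poisson PP distribution* $P_\mu$, the count $\eta(B)$ is Poisson distributed with mean $\mu(B)$, and counts of disjoint sets are independent. Expectation under $P_\mu$ is denoted by $E_\mu$. We use three facts from [LP18, Theorem 5.2, Proposition 3.5, Proposition 2.10, Theorem 3.9].

**(P1)** Under $P_\mu$, the restrictions of $\eta$ to disjoint sets are independent, and $\eta_B$ has law $P_{\mu_B}$.

**(P2)** If $0<\mu(B)<\infty$, then $P_{\mu_B}$ is the law of a Poisson number, with mean $\mu(B)$, of independent points sampled from $\mu_B/\mu(B)$.

**(P3)** A probability measure $Q$ on $N(S)$ equals $P_\lambda$ if and only if, for all $u\colon S\to\mathbb R_+$,

$$
\int e^{-\int u\,d\eta}\,Q(d\eta)=\exp\Big(-\int(1-e^{-u})\,d\lambda\Big).
$$

Let $\mu(B)<\infty$. Conditioning on the number of points in (P2) gives, for every $h\colon S\to\mathbb R_+$,

$$
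E_\mu\Pi_Bh=e^{-\mu(B)}\sum_{n\ge0}\frac1{n!}\Big(\int_Bh\,d\mu\Big)^n=\exp\int_B(h-1)\,d\mu\ \in(0,\infty]. \tag{2.1}
$$

In the same way, for every real function $v$ bounded on $B$,

$$
E_\mu\int_Bv\,d\eta=\int_Bv\,d\mu,\qquad \operatorname{Var}_\mu\int_Bv\,d\eta=\int_Bv^2\,d\mu. \tag{2.2}
$$

We also use Kolmogorov's criterion [Kal02, Lemma 4.16]: if independent real random variables $X_k$ have summable variances, then $\sum_k(X_k-EX_k)$ converges almost surely.

### 2.3 Rényi and Tsallis divergences

For $s,t,\alpha\in\mathbb R_+$ with $\alpha\ne1$, let $m_\alpha(s,t)=s^\alpha t^{1-\alpha}$. At order zero this is read as $m_0(s,t)=1(s>0)\,t$. For $\alpha>1$ we set $m_\alpha(0,0)=0$, and $m_\alpha(s,0)=\infty$ when $s>0$. Define

$$
\tau_\alpha(s,t)=\frac{\alpha s+(1-\alpha)t-m_\alpha(s,t)}{1-\alpha},\qquad \tau_1(s,t)=s\log\frac st+t-s,
$$

with $\tau_1(0,t)=t$, and $\tau_1(s,0)=\infty$ when $s>0$. These functions are nonnegative (Lemma A.1).

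If $\lambda,\mu$ have densities $f,g$ with respect to $\nu$, their *Tsallis divergence* and *Hellinger distance* are given by

$$
T_\alpha(\lambda\|\mu)=\int\tau_\alpha(f,g)\,d\nu,\qquad H^2(\lambda,\mu)=\frac12\int(\sqrt f-\sqrt g)^2\,d\nu=\frac12T_{1/2}(\lambda\|\mu).
$$

If probability measures $P,Q$ have densities $p,q$ with respect to a sigma-finite measure $\rho$, their *Rényi divergence* is

$$
R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int m_\alpha(p,q)\,d\rho\quad(\alpha\neq1),\qquad R_1(P\|Q)=T_1(P\|Q).
$$

Thus $R_1$ is the Kullback–Leibler divergence and $R_0(P\|Q)=-\log Q\{p>0\}$. All integrands are positively homogeneous of degree one. The reference measure can therefore always be replaced by the sum of the two measures, so its choice is immaterial.

## 3 Likelihood ratios of Poisson PPs

This section states the likelihood ratio formula [Les24, Theorem 4.4]. Fix any sets $S_n\uparrow S$ with $\mu(S_n)<\infty$, and define the *compensated integral* by

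$$
\int_Av\,d(\eta-\mu)=\lim_{n\to\infty}\Big(\int_{A\cap S_n}v\,d\eta-\int_{A\cap S_n}v\,d\mu\Big)
$$

whenever the integrals on the right are finite and the limit exists in $\mathbb R$.

**Theorem 3.1.** *Let $\lambda\ll\mu$ be sigma-finite measures with $H(\lambda,\mu)<\infty$. Let $\phi=d\lambda/d\mu$, $A=\{|\log\phi|\le1\}$, and $M=\{\eta:\eta\{\phi=0\}=0\}$. Then*

$$
\ell(\eta)=\int_A\log\phi\,d(\eta-\mu)+\int_{A^c}\log\phi\,d\eta+\int_A(\log\phi+1-\phi)\,d\mu+\int_{A^c}(1-\phi)\,d\mu \tag{3.1}
$$

*is a well-defined real number for $P_\mu$-almost every $\eta\in M$. Moreover, $P_\lambda\ll P_\mu$ and*

$$
\frac{dP_\lambda}{dP_\mu}(\eta)=1_M(\eta)\,e^{\ell(\eta)}.
$$

*Proof.* Section 5.2. ∎

## 4 Information divergences of Poisson PPs

This section states the divergence formula [Les24, Theorem 5.1]. It then deduces the known criteria for absolute continuity and singularity.

**Theorem 4.1.** *For all sigma-finite measures $\lambda,\mu$ and all $\alpha\in(0,\infty)$,*

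$$
R_\alpha(P_\lambda\|P_\mu)=T_\alpha(\lambda\|\mu). \tag{4.1}
$$

*The identity also holds for $\alpha=0$ if $H(\lambda,\mu)<\infty$, and in particular if $T_\beta(\lambda\|\mu)<\infty$ for some $\beta>0$. If $H(\lambda,\mu)=\infty$, then $P_\lambda\perp P_\mu$ and $R_0(P_\lambda\|P_\mu)=\infty$.*

*Proof.* Section 5.3. ∎

**Corollary 4.2.** *For sigma-finite $\lambda,\mu$:*

*(i) $P_\lambda\perp P_\mu$ if and only if $H(\lambda,\mu)=\infty$.*

*(ii) $P_\lambda\ll P_\mu$ if and only if $\lambda\ll\mu$ and $H(\lambda,\mu)<\infty$.*

*Proof.* Two probability measures are mutually singular exactly when $R_{1/2}=\infty$, so (i) is the case $\alpha=\frac12$ of (4.1). In (ii), sufficiency is Theorem 3.1. Conversely, $P_\lambda\ll P_\mu$ forces $H(\lambda,\mu)<\infty$ by (i). It also forces $\lambda\ll\mu$, since the event $\{\eta(B)>0\}$ has probabilities $1-e^{-\lambda(B)}$ and $1-e^{-\mu(B)}$ under the two laws. ∎

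Theorem 3.1 therefore covers every pair with $P_\lambda\ll P_\mu$.

## 5 Proofs

Section 5.1 proves the product lemma. Sections 5.2 and 5.3 apply it to the two theorems.

### 5.1 Products of independent factors

Call a sequence of independent random variables $Y_0,Y_1,\dots$ *admissible* if, almost surely, $Y_0\in[0,\infty)$, $Y_k\in(0,\infty)$ for $k\ge1$, and $\sum_{k\ge1}\log Y_k$ converges in $\mathbb R$.

**Lemma 5.1.** *Every admissible sequence satisfies*

$$
E\prod_{k\ge0}Y_k=\lim_{n\to\infty}\prod_{k=0}^nEY_k\quad\text{in }[0,\infty].
$$

*Proof.* Write the infinite product as $Y=U_nV_n$, where $U_n=\prod_{k\le n}Y_k$ and $V_n=\prod_{k>n}Y_k$. Almost surely $U_n\to Y$ and $V_n\to1$, so Fatou's lemma gives

$$
EY\le\liminf_n EU_n,\qquad 1\le\liminf_n EV_n.
$$

By independence, $EY=EU_n\cdot EV_n$ for every $n$, with $0\cdot\infty=0$. The second inequality therefore yields $EY\ge\limsup_nEU_n$. Hence $EU_n\to EY$, and $EU_n=\prod_{k\le n}EY_k$. ∎

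### 5.2 Proof of Theorem 3.1

We show that the product of the expressions (1.1) over a partition is a likelihood ratio. The partition is left flexible so that it can be reused in Section 5.3.

**Proposition 5.2.** *Let $\lambda$ have density $\phi$ with respect to $\mu$, and assume $H(\lambda,\mu)<\infty$. Let $B_0,B_1,\dots$ be a partition of $S$ into sets of finite $\mu$-measure, with $|\log\phi|\le1$ outside $B_0$. Then $\lambda(B_k)<\infty$ for all $k$, the sequence*

$$
Y_k=e^{\mu(B_k)-\lambda(B_k)}\,\Pi_{B_k}\phi
$$

*is admissible under $P_\mu$, and $L=\prod_{k\ge0}Y_k$ is a density of $P_\lambda$ with respect to $P_\mu$.*

*Proof.* (i) *Admissibility.* The function $(\sqrt\phi-1)^2$ is $\mu$-integrable by assumption. Since $\phi\le2+2(\sqrt\phi-1)^2$, each $\lambda(B_k)$ is finite. There is a constant $C$ such that

$$
\log^2t+|\log t+1-t|\le C(\sqrt t-1)^2\qquad\text{for }e^{-1}\le t\le e, \tag{5.1}
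$$

because the left side divided by $(\sqrt t-1)^2$ extends continuously across $t=1$.

The $Y_k$ are independent by (P1). For $k\ge1$, (2.2) shows that $\log Y_k$ has mean $\int_{B_k}(\log\phi+1-\phi)\,d\mu$ and variance $\int_{B_k}\log^2\phi\,d\mu$. By (5.1), both are absolutely summable over $k\geq1$. Kolmogorov's criterion shows that $\sum_{k\ge1}\log Y_k$ converges almost surely.

(ii) *Identification.* Let $u\colon S\to\mathbb R_+$ vanish outside $B_0\cup\dots\cup B_n$, and put $Z_k=Y_k\,\Pi_{B_k}e^{-u}$. This sequence is admissible, since $Z_k=Y_k$ for $k>n$. By (2.1) with $h=\phi e^{-u}$,

$$
E_\mu Z_k=\exp\int_{B_k}\big((1-\phi)+(\phi e^{-u}-1)\big)\,d\mu=\exp\Big(-\int_{B_k}(1-e^{-u})\,d\lambda\Big).
$$

Lemma 5.1 gives

$$
E_\mu\big[L\,e^{-\int u\,d\eta}\big]=\exp\Big(-\int(1-e^{-u})\,d\lambda\Big). \tag{5.2}
$$

The choice $u=0$ shows that $Q=L\cdot P_\mu$ is a probability measure. For general $u$, apply (5.2) to $u1_{B_0\cup\dots\cup B_n}$ and let $n\to\infty$, using bounded convergence under $Q$ on the left and monotone convergence on the right. Thus (5.2) holds for all $u$, and $Q=P_\lambda$ by (P3). ∎

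*Proof of Theorem 3.1.* On $A^c$ we have $|\sqrt\phi-1|\ge1-e^{-1/2}$, so $\mu(A^c)<\infty$. Apply Proposition 5.2 with $B_0=A^c$ and $B_k=A\cap(S_k\setminus S_{k-1})$, where $S_0=\emptyset$. Since $\{\phi=0\}\subset A^c$, and $A^c$ has finite measure under $\lambda$, $\mu$, and almost every $\eta$,

$$
Y_0=1_M(\eta)\exp\Big(\int_{A^c}\log\phi\,d\eta+\int_{A^c}(1-\phi)\,d\mu\Big),
$$

with a finite exponent almost surely on $M$. The other factors satisfy

$$
\sum_{k=1}^n\log Y_k=\Big(\int_{A\cap S_n}\log\phi\,d\eta-\int_{A\cap S_n}\log\phi\,d\mu\Big)+\int_{A\cap S_n}(\log\phi+1-\phi)\,d\mu.
$$

The left side converges almost surely, and the last integral converges by (5.1). Hence the compensated integral in (3.1) exists almost surely, and $L=1_Me^{\ell}$. ∎

**Remark 5.3.** In the arXiv version of [Les24], the exchange of limit and integral relies on Lemma A.3 there. That lemma asserts $\int f_n\to\int f$ whenever $f_n\to f$, $g_n\to g$, $|f_n|\le g_n$, and $\sup_n\int g_n<\infty$. The example $f_n=g_n=n1_{(0,1/n)}$ on the unit interval shows that a further hypothesis is needed, such as $\int g_n\to\int g$. In the application this amounts to $E_\mu L=1$. Lemma 5.1 supplies this identity, so the theorem itself is unaffected.

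### 5.3 Proof of Theorem 4.1

By Lemma A.1, $T_\beta(\lambda\|\mu)\ge2\min(\beta,\frac12)H^2(\lambda,\mu)$ for $\beta>0$. Hence finiteness of any such $T_\beta$ implies finiteness of $H$.

If $\alpha>1$ and $\lambda\not\ll\mu$, take $B$ with $\mu(B)=0<\lambda(B)$. The event $\{\eta(B)>0\}$ shows that $P_\lambda\not\ll P_\mu$, and both sides of (4.1) are infinite by definition. We may therefore assume $\lambda\ll\mu$ whenever $\alpha>1$.

(i) *Finite Hellinger distance, $\alpha\in\mathbb R_+\setminus\{1\}$.* Let $\nu=\frac12(\lambda+\mu)$, and choose densities $f,g$ of $\lambda,\mu$ with $f+g=2$ everywhere. If $\alpha>1$, then $\nu\ll\mu$, and we also arrange that $g>0$ everywhere. Since $1$ lies between $\sqrt f$ and $\sqrt g$, both $H(\lambda,\nu)$ and $H(\mu,\nu)$ are at most $H(\lambda,\mu)$. In particular, $B_0=\{|f-1|>\frac12\}$ has finite $\nu$-measure. Outside $B_0$, both $f$ and $g$ lie in $[\frac12,\frac32]\subset[e^{-1},e]$.

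Partition $B_0^c$ into sets $B_1,B_2,\dots$ of finite $\nu$-measure. Proposition 5.2, applied to $(\lambda,\nu)$ and to $(\mu,\nu)$, gives densities $F=\prod_kF_k$ and $G=\prod_kG_k$ of $P_\lambda$ and $P_\mu$ with respect to $P_\nu$. Put

$$
W_k=m_\alpha(F_k,G_k)=\exp\Big(\int_{B_k}\big(1-\alpha f-(1-\alpha)g\big)\,d\nu\Big)\,\Pi_{B_k}m_\alpha(f,g).
$$

The $W_k$ are finite and independent under $P_\nu$, and $\log W_k=\alpha\log F_k+(1-\alpha)\log G_k$ for $k\ge1$. They are therefore admissible, with product $m_\alpha(F,G)$. By (2.1),

$$
E_\nu W_k=\exp\Big((\alpha-1)\int_{B_k}\tau_\alpha(f,g)\,d\nu\Big).
$$

Lemma 5.1 gives $E_\nu\,m_\alpha(F,G)=\exp\big((\alpha-1)T_\alpha(\lambda\|\mu)\big)$, whether finite or not. This is (4.1).

(ii) *Infinite Hellinger distance.* Here $T_\alpha(\lambda\|\mu)=\infty$ for all $\alpha>0$. It suffices to show that $P_\lambda\perp P_\mu$, because then every Rényi divergence is infinite.

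Choose $D_n\uparrow S$ with $(\lambda+\mu)(D_n)<\infty$, and let $\lambda_n,\mu_n$ be the restrictions to $D_n$. Then $H(\lambda_n,\mu_n)$ is finite and tends to infinity. Let $p_n,q_n$ be densities of $P_{\lambda_n},P_{\mu_n}$ with respect to their sum $\rho_n$, and let $C_n=\{\eta:p_n(\eta_{D_n})\le q_n(\eta_{D_n})\}$. By (P1), and by part (i) with $\alpha=\frac12$,

$$
P_\lambda(C_n)+P_\mu(C_n^c)=\int\min(p_n,q_n)\,d\rho_n\le\int\sqrt{p_nq_n}\,d\rho_n=e^{-H^2(\lambda_n,\mu_n)}\to0.
$$

The two laws are thus at total variation distance one, and so are mutually singular.

(iii) *Order one.* Write $t_\alpha=T_\alpha(\lambda\|\mu)$. Lemma A.1 and monotone convergence give $t_\alpha\uparrow t_1$ as $\alpha\uparrow1$. The same applies to the pair $P_\lambda,P_\mu$. Using (4.1) for $\alpha<1$, we obtain

$$
R_1(P_\lambda\|P_\mu)=\lim_{\alpha\uparrow1}T_\alpha(P_\lambda\|P_\mu)=\lim_{\alpha\uparrow1}\frac{1-e^{-(1-\alpha)t_\alpha}}{1-\alpha}=t_1.
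$$

For the last equality, note that the quotient is at most $t_1$. For each real $c<t_1$ it is eventually at least $(1-e^{-(1-\alpha)c})/(1-\alpha)$, which tends to $c$. ∎

## 6 Conclusions

For Poisson PPs with sigma-finite intensity measures, the likelihood ratio and the Rényi divergences come from multiplying the finite-intensity identity (2.1) over a partition. A finite Hellinger distance makes the relevant products converge, and independence then lets the expectation pass through them. An infinite Hellinger distance makes the laws singular. Independence is essential in Lemma 5.1, so the argument does not directly extend to models such as Cox or Hawkes processes.

## A Elementary analysis

**Lemma A.1.** *For $s,t\in\mathbb R_+$, the function $\alpha\mapsto\tau_\alpha(s,t)$ is nonnegative and nondecreasing on $\mathbb R_+$, and tends to $\tau_1(s,t)$ as $\alpha\uparrow1$. Moreover, $\tau_\alpha(s,t)\ge\min(\alpha,\frac12)\,\tau_{1/2}(s,t)$.*

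*Proof.* For $s,t>0$, the function $c(\alpha)=\alpha s+(1-\alpha)t-s^\alpha t^{1-\alpha}$ is smooth and concave, with $c(0)=c(1)=0$. The slope of its chord between $\alpha$ and $1$ is $-\tau_\alpha$, and $c'(1)=-\tau_1$. Hence $\tau_\alpha$ is continuous and nondecreasing, starting from $\tau_0=0$. This also gives the lower bound for $\alpha\ge\frac12$. For $\alpha\le\frac12$, concavity gives $\tau_\alpha\ge c(\alpha)\ge2\alpha\,c(\frac12)=\alpha\tau_{1/2}$.

In the remaining cases the claims can be read off directly. We have $\tau_\alpha(0,t)=t$ for all $\alpha$. For $s>0$, $\tau_\alpha(s,0)$ equals $\alpha s/(1-\alpha)$ when $\alpha<1$, and $\infty$ when $\alpha\ge1$. ∎
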